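\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newenvironment{msc}{%
\begin{center}\begin{minipage}[c]{12cm}%
{\bf 2020 Mathematics Subject Classification:}}%
{\end{minipage}\end{center}\medskip}

\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{Newton's Problem of Minimal Resistance\\ over a Long Rectangle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-dimensional problem of Newton describes a wing of infinite
span, and its convex solution is a trapezium or a triangle. Here we
give the wing a finite span. We minimize the resistance among all
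three-dimensional convex bodies of height at most $H$ over the
rectangle $[-A,A]\times[-1,1]$, with no assumption of symmetry,
smoothness or developability. We prove that there is an absolute
constant $A_0$ such that, for $A\ge A_0$ and every height $H>0$ outside
the interval $(1,1+A_0/A)$, the minimizer is unique, and we determine
it exactly. Its horizontal sections are rectangles whose sides solve
two coupled ordinary differential equations. There are two types of
solution: (i) for $H\le1$ the body has a flat rectangular top, from
which four curved faces descend with initial slope one; (ii) for
$H\ge1+A_0/A$ the top is a sharp horizontal edge.
\end{abstract}

\begin{msc}
49Q10 (49K30, 52A15).
\end{msc}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

Newton asked which body of revolution, of given height and radius,
meets the least resistance in a rare medium of motionless particles
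that bounce elastically off it. Buttazzo and Kawohl \cite{BK} posed the
same question for all convex bodies of given height over a given convex
base. A minimizer exists \cite{BFK}, and over a disc it is not a body
of revolution \cite{BrFK} (see \cite{Bu} for a recent survey). Later
results include: numerical solutions \cite{LRO,W}; the solution among
convex hulls of a disc and a horizontal top \cite{LRP}; locally optimal
bodies in a class with a plane of symmetry and a developable side
\cite{LZ}; and necessary conditions at the boundary, at regular points
and on ridges \cite{P1,P2,P3}. The bodies conjectured in
\cite{LRP,LZ}, and some of those in \cite{W}, were shown in \cite{LWZ}
not to be optimal. The exact shape of the optimal bodies is described
as unknown in \cite{LWZ,P3}, and we have not found a published exact
solution of the three-dimensional problem for any base.

In dimension two everything is explicit. Let the base have half-width
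one and let $H$ be the height. The optimal convex profile is a
trapezium with sides of slope one for $H<1$, and a triangle for $H\ge1$
\cite{BK}. Silva and Torres \cite{ST} solved the problem among all
monotone profiles. Following \cite{TP}, they showed that an extremal is
an absolute minimizer by integrating one pointwise inequality. A plane
profile is the section of a wing of infinite span, and our objective is
to find what becomes of it when the wing has two ends. We solve the
problem among all convex bodies over $[-A,A]\times[-1,1]$, provided
that $A$ is at least an absolute constant $A_0$ and that
$H\notin(1,1+A_0/A)$. The solution is exact for each such $A$ and $H$.
In particular, every fixed height is covered once the wing is long
enough.

Our scheme is that of \cite{ST,TP}: we exhibit an extremal and prove
directly that it is an absolute minimizer. In dimension three a
pointwise inequality cannot do this, because the integrand fails the
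Legendre condition everywhere, and the convexity of the competitor has
to be used. As in \cite{LZ} we pass to dual variables, in our case the
support functions of the horizontal sections. The main new step
(Lemma~\ref{lem:end}) is an integration by parts. It produces the
product of two quantities to which convexity gives a sign: one records
that a point of contact stays between the two long sides, the other
that a supporting line slows down as the section descends.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Flat and sharp cases}

Let $\Omega=[-A,A]\times[-1,1]$ and $H>0$. Every rectangular base
reduces to this one by a similarity. The problem is
\begin{equation}\label{eq:P}
\begin{gathered}
R[u]=\int_\Omega\frac{dx\,dy}{1+|\nabla u|^2}\longrightarrow\min ,\\
u:\Omega\to[0,H]\ \text{ concave}.
\end{gathered}
\end{equation}
Functions that agree in the interior of $\Omega$ are identified. We use
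one known result.

\begin{theorem}[{\cite[Theorems 2.1 and 2.3]{BFK}}]\label{th:BFK}
Problem \eqref{eq:P} has a solution. Every solution satisfies
$|\nabla u|\notin(0,1)$ almost everywhere.
\end{theorem}

We assume $A\ge A_0$ and consider two cases: (i) the \emph{flat case}
$H\le1$; (ii) the \emph{sharp case} $H\ge1+A_0/A$. The positive
constants $c$, $C$, and those implied by $O(\cdot)$, are absolute. They
do not depend on $A$, $H$ or $A_0$, and $A_0$ is taken large in terms
of them.

To treat all heights together, put
\[
\kappa=\min\{1,H^{-2}\},\qquad D=\min\{1,H\},\qquad
L(w)=\frac{w^3}{1+\kappa w^2},
\]
and describe a body by its sections
\[
K_z=\{u\ge H-z/\sqrt\kappa\},\qquad 0\le z\le D .
\]
Thus $K_0$ is the top and $K_D=\Omega$. If
$K_z=[-a(z),a(z)]\times[-b(z),b(z)]$, the resistance is
$4a(0)b(0)+4\kappa\int_0^D\bigl(bL(a')+aL(b')\bigr)dz$. The
Euler--Lagrange system of this functional is
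\begin{equation}\label{eq:EL}
\begin{gathered}
\bigl(b\,L'(a')\bigr)'=L(b'),\qquad \bigl(a\,L'(b')\bigr)'=L(a'),\\
a(D)=A,\qquad b(D)=1,
\end{gathered}
\end{equation}
and at the top we impose
\begin{equation}\label{eq:BC}
a'(0)=b'(0)=1\ \text{ (flat case)},\qquad
b(0)=0\ \text{ (sharp case)}.
\end{equation}
In \S\ref{sec:gen} we construct a solution of
\eqref{eq:EL}--\eqref{eq:BC}. In \S\ref{sec:sides} and
\S\ref{sec:ends} we estimate the long sides and the ends of a
competitor. In \S\ref{sec:sol} we conclude that this solution gives the
only minimizer of \eqref{eq:P}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{General results for both cases}\label{sec:gen}

We have $L''(w)=2w(3-\kappa w^2)/(1+\kappa w^2)^3$, which lies in
$[\frac13,7]$ for $0.4\le w\le1.1$. The inverse of $L'$ is always taken
on this interval. Direct expansion gives
\begin{equation}\label{eq:Q}
\begin{gathered}
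L(w)-L(v)-L'(v)(w-v)=Q(w,v)(w-v)^2,\\
Q(w,v)=\frac{(1-\kappa v^2)w+2v}{(1+\kappa v^2)^2(1+\kappa w^2)} .
\end{gathered}
\end{equation}
Let $\alpha_\kappa$ be the root of $L'(\alpha)=L(1)$. This equation can
be written in either of the forms
\begin{equation}\label{eq:ak}
(1+\kappa\alpha^2)^2=(1+\kappa)(1-\kappa\alpha^2),\qquad
\alpha^2(3+\kappa\alpha^2)=1-\kappa\alpha^2,
\end{equation}
and $0.485<\alpha_\kappa<0.578$. We write
\begin{gather*}
\alpha=a',\quad \beta=b',\quad \lambda=L'(\alpha),\quad
\Lambda=L'(\beta),\quad \gamma=\Lambda-\lambda,\\
\ell=\beta\Lambda-L(\beta)=\frac{2\beta^3}{(1+\kappa\beta^2)^2},\qquad
k_*=\frac2{(1+\kappa)^2}\in\Bigl[\frac12,2\Bigr].
\end{gather*}

\begin{proposition}\label{prop:ext}
Problem \eqref{eq:EL}--\eqref{eq:BC} has a solution with the following
properties.
\begin{itemize}
\item[(i)] $\alpha$ and $\beta$ are Lipschitz and strictly decreasing,
$0.48\le\alpha\le\min\{1,\beta\}$, $\beta=1+O(1/A)$,
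$c/A\le-\Lambda'\le C/A$, and $b|\alpha'|\le C$.
\item[(ii)] In the flat case $b(0)\ge c/A$. In the sharp case
$\alpha=\alpha_\kappa+O(1/A)$ and $\kappa^{-1}-\Lambda(0)\ge1/A$.
\item[(iii)] $(b\gamma)(0)=0$ and
$(b\gamma)'=\ell-b|\Lambda'|=k_*+O(1/A)$. In particular
$cz/b\le\gamma\le k_*+C/A$.
\end{itemize}
\end{proposition}

\begin{proof}
Consider the nonincreasing functions $\beta$ on $[0,D]$ with Lipschitz
constant at most $C_1/A$, normalized by $\beta(0)=1$ in the flat case
and by $\int_0^1\beta=1$ in the sharp case. They form a compact convex
subset of $C[0,D]$. Given such a $\beta$, put
\begin{gather*}
b=1-\int_z^D\beta,\qquad
\lambda=\frac1b\Bigl(b(0)+\int_0^zL(\beta)\Bigr),\\
\alpha=(L')^{-1}(\lambda),\qquad a=A-\int_z^D\alpha .
\end{gather*}
The number $\lambda(z)$ is a weighted mean of the nonincreasing
function $L(\beta)/\beta$ on $[0,z]$ and, in the flat case, of the
larger value $1=L'(1)$. Hence
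$b\lambda'=L(\beta)-\beta\lambda\le0$. In the flat case
$\frac12-O(1/A)\le\lambda\le1$. In the sharp case
$\lambda=L(1)+O(1/A)$ and $\lambda'=O(1/A)$. In both,
$0.48\le\alpha\le1$, $L(\alpha)/\alpha\le\frac12$ and $A-1\le a\le A$.

Now solve $a\tilde\Lambda'=L(\alpha)-\alpha\tilde\Lambda$ with
$\tilde\Lambda(0)=L'(\beta_0)$, where $|\beta_0-1|\le0.01$. Since
$1\le L'(1)\le3$, we get $c/A\le-\tilde\Lambda'\le C/A$ with constants
independent of $C_1$. The function
$\tilde\beta=(L')^{-1}(\tilde\Lambda)$ increases strictly with
$\beta_0$, and exactly one $\beta_0$ gives it the required
normalization. For a suitable absolute $C_1$, the map
$\beta\mapsto\tilde\beta$ sends our set into itself. It is continuous
by dominated convergence, so Schauder's theorem gives a fixed point.
This solves \eqref{eq:EL}. Its $\beta$ is strictly decreasing, and
therefore so are $\lambda$ and $\alpha$.

In the flat case $b(0)\ge1-D+cD^2/A$, so that $b(0)\ge c/A$,
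$\lambda(0)=1$ and $\alpha(0)=1$. In the sharp case
\[
\frac1\kappa-\Lambda(0)\ge\frac{1-\kappa}{\kappa(1+\kappa)^2}-\frac CA
\ge\frac{H-1}2-\frac CA\ge\frac1A .
\]
Finally $(b\gamma)'=\beta\Lambda+b\Lambda'-L(\beta)$ and $b\ge\beta z$.
This gives (iii), and with it $\alpha\le\beta$.
\end{proof}

Let $\hat u$ be the function with sections $[-a,a]\times[-b,b]$. It is
admissible because $a$ and $b$ are concave and increasing. Define the
excess function
\[
E(w)=E(w,z)=L(w)-\Lambda w+\ell=Q(w,\beta)(w-\beta)^2 .
\]
It decreases on $[0,\beta]$, and $E(w)\ge c(w-\beta)^2$ for
$0\le w\le\kappa^{-1/2}$. By \eqref{eq:Q},
$E(\alpha)/\ell\le(1-\alpha/\beta)^2\bigl(1+\alpha/(2\beta)\bigr)
\le0.337$. The second equation of \eqref{eq:EL} therefore gives
\begin{equation}\label{eq:aL}
a|\Lambda'|=\ell-E(\alpha)\ge0.66\,k_* .
\end{equation}

Let $\cP$ be the class of admissible piecewise affine functions with
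$\max u=H$ and with $|\nabla u|\ge1$ almost everywhere on $\{u<H\}$.
For $u\in\cP$ the sections are polygons. As $z$ grows, each edge moves
with a normal speed $w\in[0,\kappa^{-1/2}]$, equal to
$1/(\sqrt\kappa\,|\nabla u|)$ inside $\Omega$ and to $0$ on
$\partial\Omega$. We denote area by $|\cdot|$, perimeter by $P$, and
arc length by $d\sigma$.

\begin{proposition}\label{prop:id}
For $u\in\cP$ put $\cT=(\kappa^{-1}-\Lambda(0))|K_0|$. Then $\cT\ge0$
and
\begin{multline}\label{eq:id}
\frac{R[u]-R[\hat u]}\kappa=\cT+\int_0^D\Bigl[|\Lambda'|\bigl(|K_z|-4ab\bigr)
-\ell\bigl(P(K_z)-4a-4b\bigr)\\
+\int_{\partial K_z}E(w)\,d\sigma-4bE(\alpha)\Bigr]dz .
\end{multline}
\end{proposition}

\begin{proof}
By the coarea formula,
$R[u]=|K_0|+\kappa\int_0^D\int_{\partial K_z}L(w)\,d\sigma\,dz$.
Substitute $L=\Lambda w-\ell+E$, use
$\int_{\partial K_z}w\,d\sigma=\frac d{dz}|K_z|$, and integrate by
parts. Do the same for $\hat u$ and subtract. In the flat case
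$\Lambda(0)=\kappa^{-1}$. In the sharp case $\Lambda(0)<\kappa^{-1}$
and the top of $\hat u$ has no area.
\end{proof}

We shall replace $E$ by a minorant whose derivative is concave. Put
\[
k(s)=k_*\Bigl(1+\frac{1-s}{100}\Bigr),\qquad
m(s,z)=\Bigl(\gamma-\int_\alpha^sk\Bigr)_+\quad(0\le s\le4).
\]
Then $m=0$ for $s\ge2.1$, and we extend $m$ by zero to $s>4$. It is
bounded, and it is convex and nonincreasing in $s$. Suppressing the
variable $z$, let
\[
\Phi(s)=\int_s^\infty m,\qquad \chi=\Phi(\alpha)-E(\alpha).
\]

\begin{lemma}\label{lem:m}
For all $s\ge0$ we have $\Phi(s)-\chi\le E(\min\{s,\beta\})$, and
$m(s,z)-\Lambda(z)$ is nondecreasing in $z$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:Qk}
2Q(s,\alpha)\ge k\Bigl(\frac{2\alpha+s}3\Bigr),\qquad 0\le s\le\beta .
\end{equation}
In the flat case $\kappa=1$, $k_*=\frac12$ and $s\le1$. The convex
function $(1+\alpha^2)^2-4\alpha$ vanishes at $1$ and is less than
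$-0.4$ at $0.48$. Hence
$2\alpha/(1+\alpha^2)^2\ge\frac12+\frac{1-\alpha}{20}$. Also
$1/(1+s^2)\ge1-s/2$. So
\[
2Q(s,\alpha)\ge\frac12\Bigl(1+\frac{1-\alpha}{10}+(1-s)\Bigr),
\]
which implies \eqref{eq:Qk}. In the sharp case \eqref{eq:ak} gives
\[
2Q(s,\alpha)+\frac CA\ge\frac{2k_*\alpha_\kappa}{1-\kappa\alpha_\kappa^2}
=\frac{2k_*}{\sqrt{(1-\kappa\alpha_\kappa^2)(3+\kappa\alpha_\kappa^2)}}
\ge\frac{2k_*}{\sqrt3},
\]
and \eqref{eq:Qk} follows because $k\le1.01k_*$.

For $s\le\beta$ we now have
\begin{align*}
\Phi(s)-\Phi(\alpha)
&\le-\gamma(s-\alpha)+\tfrac12k\bigl(\tfrac{2\alpha+s}3\bigr)(s-\alpha)^2\\
&\le-\gamma(s-\alpha)+Q(s,\alpha)(s-\alpha)^2=E(s)-E(\alpha).
\end{align*}
For $s>\beta$ use that $\Phi$ is nonincreasing. Lastly,
\eqref{eq:Qk} at $s=\alpha$ says $L''(\alpha)\ge k(\alpha)$. Hence both
entries in
$m-\Lambda=\max\{-L'(\alpha)+\int_s^\alpha k,\,-\Lambda\}$, $s\le4$,
are nondecreasing in $z$. For $s>4$ we have $m-\Lambda=-\Lambda$.
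\end{proof}

Let $T\in[1000,1001]$. For $|t|\le T$ put
\[
N=\sqrt{1+t^2},\quad s_0=\alpha+\beta|t|,\quad m_0=m(s_0,z),\quad
\Phi_0=\Phi(s_0),
\]
and let $k_0=k(s_0)$ if $m_0>0$, and $k_0=0$ otherwise. For $s\ge0$
define
\[
\delta=s-s_0,\qquad \Psi=m(s,z)-m_0+k_0\delta\ge0 .
\]
If $m_0>0$, then $s_0<2.1$ and $\Psi\ge k_*\delta^2/200$ for $s\le4$.
By convexity $\Psi\ge cs$ for $s\ge4$. Thus
\begin{equation}\label{eq:Psi1}
\Psi\ge c\min\{\delta^2,|\delta|\}\qquad\text{if }m_0>0 .
\end{equation}
If $m_0=0$, then $\Psi=m$, $\Phi_0=0$ and $\Phi\le3m$. Since $m$ and
$\Phi$ are bounded and Lipschitz in $s$, in either case
\begin{equation}\label{eq:Psi2}
|m-m_0|+|\Phi-\Phi_0|\le C\sqrt\Psi,\qquad
s|m-m_0|\le C\bigl(\sqrt\Psi+\Psi\bigr).
\end{equation}
The following weight will be the price of cutting a corner of a
section:
\[
\omega(t,z)=\ell\Bigl(1-\frac{|t|}N\Bigr)-\partial_z(bm_0)-b|\Lambda'| .
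\]

\begin{lemma}\label{lem:om}
Almost everywhere, $c|t|\le\omega\le C$ and
\begin{equation}\label{eq:om}
\int_0^T\omega\,dt+\chi-0.52A|\Lambda'|-\frac{2\ell}T\ge\frac{k_*}{20}.
\end{equation}
\end{lemma}

\begin{proof}
Let $t>0$. Almost everywhere on $\{m_0=0\}$ we have
$\omega=\ell(1-t/N)+O(1/A)\in[c,C]$. On $\{m_0>0\}$ we have
$t\le1.02\gamma/k_*\le1.1$ and $m_0=\gamma-I$, where
\[
I=k_*\beta t\Bigl(1+\frac{1-\alpha-\beta t/2}{100}\Bigr),\qquad
\partial_zI=\frac{k_*\beta t|\alpha'|}{100}+O(t/A).
\]
By Proposition~\ref{prop:ext}(iii),
$\omega=-\ell t/N+\beta I+b\,\partial_zI$. That is,
\[
\frac\omega{k_*t}=1-\frac1N+\frac{1-\alpha+b|\alpha'|-t/2}{100}+O(1/A).
\]
Here $1-1/N\ge t^2/5$. Also $1-\alpha+b|\alpha'|\ge0.1$. Indeed, if
$\alpha>0.9$ we are in the flat case, with $\lambda>0.9$ and
$L''(\alpha)<1$, and then
$b|\alpha'|=(\beta\lambda-L(\beta))/L''(\alpha)>0.3$. Since
$t^2/5-t/200+1/1000$ has a positive minimum, the bounds on $\omega$
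follow.

On $\{m_0>0\}$ we also have
$b\,\partial_zm_0=b\gamma'-b\,\partial_zI\le k_*-\gamma+C/A$. Hence
\[
\int_0^Tb\,\partial_zm_0\,dt\le1.02\,\frac{\gamma(k_*-\gamma)}{k_*}
+\frac CA\le0.26\,k_* .
\]
Moreover $\int_0^T\beta m_0\,dt=\Phi(\alpha)$ and
$\int_0^T(1-t/N)\,dt\ge1-1/T$. By \eqref{eq:aL}, the left side of
\eqref{eq:om} is at least
\[
0.48\,a|\Lambda'|-0.26\,k_*-\frac{3\ell}T-\frac CA\ge
0.053\,k_*-\frac CA .\qedhere
\]
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{The long sides}\label{sec:sides}

In this section and the next we fix $u\in\cP$ with
\begin{equation}\label{eq:near}
R[u]\le R[\hat u]+\kappa .
\end{equation}
The edges of its sections have finitely many directions. Choose $T$ so
that none has a normal $(\pm1,\pm T)$. The edges with outer normal
proportional to $(1,t)$, $|t|<T$, form the \emph{right end} of $K_z$,
and those with normal $(-1,t)$, $|t|<T$, form the \emph{left end}. The
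other edges form the upper and lower \emph{sides}. Any of these four
arcs may reduce to a point.

We first enclose each section between two lines. Let $z_*<D$ be the
least $z$ for which the projection of $K_z$ on the $x$ axis contains
$[-A/2,A/2]$. Let $y=Y_+(x,z)$ and $y=-Y_-(x,z)$ be the upper and lower
boundaries of $K_z$. For $z\ge z_*$ and $|x|\le A/4$, concavity gives
$|\partial_xY_\pm|\le8/A$, so these points belong to the sides. Fix an
even smooth probability density $\varphi_1$ supported in
$[-10^{-3},10^{-3}]$, and let $\varphi(x)=\varphi_1(x/A)/A$. For
$z\ge z_*$, average the tangent lines of $Y_\pm(\cdot,z)$ with the
weight $\varphi$. The result is the affine function
$b+\nu_\pm+\tau_\pm x$, where
\begin{equation}\label{eq:lines}
b+\nu_\pm=\int(2\varphi+x\varphi')\,Y_\pm\,dx,\qquad
\tau_\pm=-\int\varphi'\,Y_\pm\,dx .
\end{equation}
For $z<z_*$ we give $b+\nu_\pm$ and $\tau_\pm$ their values at $z_*$.
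The sections are convex and nested, so for every $z$
\[
G_\pm:=b+\nu_\pm+\tau_\pm x\mp y\ge0\quad\text{on }K_z .
\]
Put
\[
\eps=\sum_\pm\bigl(|\nu_\pm|+A|\tau_\pm|\bigr),\quad
\eps_1=\sum_\pm\bigl(|\nu_\pm'|+A|\tau_\pm'|\bigr),\quad
\eps_*^2=\int_0^D\eps_1^2\,dz .
\]
Then $\eps\le C$. Since $\eps(D)=0$, also $\eps\le\eps_*$.

For the right end define, for $|t|\le T$,
\[
h(t,z)=\max_{K_z}(x+ty),\qquad g=h-a-b|t| .
\]
From now on subscripts $t$, $z$ on functions denote partial
derivatives. The maximum is attained at a point $(x,y)$ with $y=h_t$,
and we put $s=h_z\ge0$. The functions $m$, $\Phi$, $\delta$, $\Psi$ are
evaluated at this $s$, so that $g_z=\delta$. Because the body is a
convex polytope, the following hold outside finitely many values of $t$
and of $z$. The function $y$ is a nondecreasing step function of $t$
and is Lipschitz in $z$. The function $s$ is Lipschitz in $t$ and
nonincreasing in $z$, and $s_t=y_z$. On an edge with normal $(1,t)$ we
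have $s=Nw$ and $d\sigma=N\,dy$.

The supporting line $x+ty=h$ meets the line $G_\pm=0$ at the ordinate
$\pm B_\pm$, where
\begin{equation}\label{eq:B}
B_\pm=\frac{b+\nu_\pm+\tau_\pm h}{1\pm\tau_\pm t},\qquad
B_\pm\mp y=\frac{G_\pm(x,y)}{1\pm\tau_\pm t}\ge0 .
\end{equation}
Put
\begin{gather*}
r=\frac{B_++B_-}2,\qquad \mu=\frac{B_+-B_-}2,\qquad \rho=r-b,\\
e_\pm=\nu_\pm+\tau_\pm a,\qquad
\zeta=B_\pm\mp y\quad\text{for }\pm t>0 .
\end{gather*}
Thus $|y-\mu|\le r$ and $0\le\zeta\le2r\le C$. Differentiating
\eqref{eq:B} we find
\begin{equation}\label{eq:Bd}
|\rho|+|\mu|\le C\eps,\quad
|\rho_z|+|\mu_z|\le C\eps_1+\frac{C\eps(1+s)}A,\quad
|\mu_t|\le\frac{C\eps r}A .
\end{equation}

The corresponding quantities for the left end are those of the right
end of $u(-x,y)$. This reflection preserves $\nu_\pm$ and changes the
sign of $\tau_\pm$. The symbol $\sum$ without an index denotes the sum
over the two ends. Let $\Delta(z)$ be the maximum of $|g|$ over
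$|t|\le T$ and both ends, so that $\Delta\le3A$. By \eqref{eq:B},
\begin{equation}\label{eq:Be}
B_\pm-b=e_\pm+O\bigl(\eps(\Delta+\eps)/A\bigr)\qquad\text{for }\pm t\ge0 .
\end{equation}
Let
\[
\bar\zeta(z)=\sum\bigl(\zeta(T,z)+\zeta(-T,z)\bigr),\qquad
Z(z)=\sum\int_{-T}^T|t|\zeta\,dt .
\]
Along an end $dx=-t\,dy$, so $G_\pm(x,y)$ is nonincreasing in $\pm t$.
With \eqref{eq:B} and the bound $\zeta\le C$, this gives
\begin{equation}\label{eq:zeta}
\begin{gathered}
\zeta(\pm t,z)\ge(1-C/A)\,\zeta(\pm T,z)\quad(0<t\le T),\\
\bar\zeta\le CZ,\qquad \Bigl(\int_{-T}^T\zeta\,dt\Bigr)^2\le CZ .
\end{gathered}
\end{equation}

On the upper side, $G_+$ is a nonnegative convex function $G(x)$. Let
$G_1$, $G_2$ be its values at the two endpoints. Up to factors
$1+O(1/A)$, they are the two values of $\zeta(T,z)$. If $z\ge z_*$, the
side covers $[-A/4,A/4]$, and convexity gives
\begin{equation}\label{eq:G}
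|G'|\le\frac{5(G_1+G_2)}A\ \text{ on }\operatorname{supp}\varphi,\qquad
G(0)\le\frac{G_1+G_2}{100}.
\end{equation}
For the second bound, note that at $x=0$ each of the averaged tangent
lines exceeds $Y_+$ by at most $10^{-3}A$ times the oscillation of $G'$
on $\operatorname{supp}\varphi$. The lower side behaves in the same
way.

We measure the distance from $u$ to $\hat u$ by the defect
\begin{gather*}
\cD=\cT+\cW+\cB+\cZ,\\
\cB=\sum\int_0^D\!\!\int_{-T}^Tb\beta\Psi\,dt\,dz,\qquad
\cZ=\int_0^DZ\,dz .
\end{gather*}
Here $\cW$ is the integral of $E(w)\,d\sigma\,dz$ over the sides and
over those edges of the ends on which $w>\beta$. All four terms are
nonnegative.

\begin{lemma}\label{lem:ctrl}
We have
\[
\eps_*^2\le\frac{C\min\{1,\cD\}}A,\qquad z_*\le\frac{C\cD}A,\qquad
\int_0^D\Delta^2dz\le CA\cD .
\]
\end{lemma}

\begin{proof}
Let $z>z_*$, and let $Y$ be $Y_+$ or $Y_-$. On
$\operatorname{supp}\varphi$ we have $Y_z=w\sqrt{1+Y_x^2}$, so
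$|Y_z-\beta|\le2|w-\beta|+Y_x^2$. By \eqref{eq:G},
$|Y_x|\le C(\eps+\bar\zeta)/A$ there. The two weights in
\eqref{eq:lines} have integrals $1$ and $0$. Differentiation and the
Cauchy--Schwarz inequality therefore give
\[
\eps_1^2\le\frac CA\int_{\text{sides}}E(w)\,d\sigma
+\frac{C(\eps^2+\bar\zeta)}{A^4}.
\]
For $z<z_*$ we have $\eps_1=2\beta$. Integrating, and absorbing the
term in $\eps^2$,
\begin{equation}\label{eq:e1}
\eps_*^2\le C(\cW+\cZ)/A+Cz_* .
\end{equation}
Now $P(K_z)\le4A+4$ for all $z$, and $P(K_z)\le3A+4$ for $z<z_*$. Hence
\eqref{eq:id} and \eqref{eq:near} imply $\cW+Az_*\le C$. Since
$\cZ\le C$, we get $\eps_*^2\le C/A$.

To estimate $\Delta$, fix an end. We have $|g_t|\le C\eps+\zeta$ and
$g(t,D)=0$. Since $\gamma\ge cz/b$, there is an absolute $\theta_0>0$
such that $m_0>0$ for $0<t\le\theta_0z/b$. For $0<\theta<\theta_0$ let
$f(z)$ be the value of $g$ on the curve $t=\theta z/b(z)$. On this
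curve $0\le dt/dz\le t/z$, by concavity of $b$. So, for almost every
$\theta$,
\[
|f'-\delta|\le(C\eps+\zeta)\,t/z .
\]
Write $f=f_1+f_2$, where $f_2'=\delta\,\mathbf 1_{\{|\delta|>1\}}$ and
$f_1(D)=f_2(D)=0$. Hardy's inequalities give
\[
\int_0^D\min\{f^2,|f|\}\,dz\le\int_0^D\bigl(4f_1^2+2|f_2|\bigr)dz
\le\int_0^D\bigl(16z^2f_1'^2+2z|f_2'|\bigr)dz .
\]
Integrate in $\theta$, using $d\theta=(b/z)\,dt$ and $bt/z\le\theta_0$.
By \eqref{eq:Psi1}, the result is at most
\[
C\int_0^D\!\!\int_0^{\theta_0z/b}
\bigl(b\min\{\delta^2,|\delta|\}+t(\eps^2+\zeta^2)\bigr)dt\,dz
\le C(\cD+\eps_*^2).
\]
Since $|f|\le3A$, some $\theta$ satisfies
$\int f^2\le CA(\cD+\eps_*^2)$. Also
$|g|\le|f|+C\eps+\int_{-T}^T\zeta\,dt$. By \eqref{eq:zeta} and
\eqref{eq:e1},
\[
\int_0^D\Delta^2dz\le CA(\cD+z_*).
\]
For $z<z_*$ one of the ends has $h(0,z)<A/2$, so $\Delta\ge A/4$. Thus
$A^2z_*\le CA(\cD+z_*)$, which gives $z_*\le C\cD/A$. The remaining
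bounds follow.
\end{proof}

\begin{lemma}\label{lem:AP}
There is a function $X(z)\ge0$ with $\int_0^DX\,dz\le C\cD/A$ such that
\begin{align*}
|K_z|-4ab&\ge\sum\Bigl[2b\,g(0,z)+a(e_++e_-)
-\int_{-T}^T\frac{\zeta^2}2\,dt\Bigr]\\
&\qquad-0.52A\bar\zeta-AX,\\
P(K_z)-4a-4b&\le\sum\Bigl[2g(0,z)+e_++e_-
-\int_{-T}^T\Bigl(1-\frac{|t|}N\Bigr)\zeta\,dt\Bigr]\\
&\qquad+\frac{2\bar\zeta}T+X .
\end{align*}
\end{lemma}

\begin{proof}
Take $X=C\eps(\Delta+\eps)/A+C\,\mathbf 1_{\{z<z_*\}}$. Its integral is
bounded by Lemma~\ref{lem:ctrl}.

The lines $G_\pm=0$ and the two supporting lines parallel to the $y$
axis bound a trapezium containing $K_z$. Its area is
\[
4ab+\sum\bigl[2b\,g(0,z)+a(e_++e_-)\bigr]+O(\eps\Delta).
\]
The part of it outside $K_z$ is covered by regions of two kinds. The
first are swept by the segments of the supporting lines, $0<\pm t<T$,
from the point of contact to the line $G_\pm=0$. Such a segment has
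length $N\zeta$ and turns through the angle $dt/N^2$, so each end
contributes at most $\frac12\int\zeta^2dt$. The second lie between a
side and its line, and have area $\int G\,dx$. For $z\ge z_*$,
convexity and \eqref{eq:G} give
\[
\int G\,dx\le\tfrac12A(G_1+G_2)+AG(0)\le0.51A(G_1+G_2).
\]
For $z<z_*$ this area is at most $CA$. This proves the first
inequality.

An end has length $\int_{-T}^TN\,dy$. The horizontal extent of the
upper side is the sum over the two ends of
$h(0,z)+\int_0^Ty\,dt-Ty(T,z)$, and similarly for the lower side. After
integration by parts, the contribution of $0<t\le T$ at one end to the
total of these four lengths is
\[
h(0,z)+\int_0^T\Bigl(1-\frac tN\Bigr)y\,dt
+\bigl(\sqrt{1+T^2}-T\bigr)y(T,z).
\]
The weights of $y$ here are positive and have total mass one. Since
$y=B_+-\zeta$, by \eqref{eq:Be} the expression is at most
\[
h(0,z)+b+e_+-\int_0^T\Bigl(1-\frac tN\Bigr)\zeta\,dt
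+O\bigl(\eps(\Delta+\eps)/A\bigr).
\]
The range $t<0$ is symmetric. Finally, the length of the upper side
exceeds its horizontal extent by at most
\[
\frac12\int Y_x^2\,dx\le2A\tau_+^2+\int G'^2dx
\le\frac{2\eps^2}A+\Bigl(\frac1T+|\tau_+|\Bigr)(G_1+G_2),
\]
because $|G'|\le1/T+|\tau_+|$ and $\int|G'|\,dx\le G_1+G_2$. The lower
side is treated in the same way.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{The ends}\label{sec:ends}

On an edge of an end we have $s\ge w$ and $d\sigma\ge dy$. If
$w\le\beta$, Lemma~\ref{lem:m} gives
$E(w)\ge E(\min\{s,\beta\})\ge\Phi-\chi$. If $w>\beta$, it gives
$\Phi-\chi\le0$. Therefore
\begin{equation}\label{eq:EJ}
\begin{gathered}
\int_0^D\!\!\int_{\partial K_z}E(w)\,d\sigma\,dz\ge\cW+\sum J,\\
J=\int_0^D\!\!\int_{-T}^T(\Phi-\chi)\,dy\,dz,
\end{gathered}
\end{equation}
where the inner integral in $J$ is a Stieltjes integral in $t$.

\begin{lemma}\label{lem:end}
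For each end,
\begin{align*}
J\ge{}&\int_0^D\Bigl[(2b+e_++e_-)E(\alpha)+2(b\gamma)'g(0,z)
+\chi\bigl(\zeta(T,z)+\zeta(-T,z)\bigr)\Bigr]dz\\
&+\int_0^D\!\!\int_{-T}^T\Bigl[b\beta\Psi-(bm_0)_z\,\zeta
-|\Lambda'|\Bigl(b\zeta-\frac{\zeta^2}2\Bigr)\Bigr]dt\,dz
-CA^{-1/3}\cD .
\end{align*}
\end{lemma}

\begin{proof}
\emph{Step 1: use of convexity.} Put
\[
\eta=y-\mu,\qquad q=\frac{r^2-\eta^2}2=r\zeta-\frac{\zeta^2}2\ge0 .
\]
Since $\partial\Phi/\partial s=-m$ and $s_t=y_z=\eta_z+\mu_z$,
integration by parts in $t$ gives
\[
\int_{-T}^T\Phi\,dy=\bigl[\Phi\eta\bigr]_{-T}^T
+\int_{-T}^T\bigl(m\,rr_z-m\,q_z+m\eta\mu_z+\Phi\mu_t\bigr)dt .
\]
The boundary term is nonnegative. Indeed, $|\mu|\le\frac12$ by
Lemma~\ref{lem:ctrl}. If $\eta(T,z)<0$, then $y(T,z)<\frac12$, and
concavity of $h$ in $z$ gives
\[
s(T,z)\ge\frac{h(T,D)-h(T,z)}{D-z}\ge\frac T2,
\]
so that $\Phi=0$ at $t=T$. The case $t=-T$ is symmetric.

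Now fix $t$. The function $s$ is nonincreasing in $z$, and $m$ is
nonincreasing in $s$. By Lemma~\ref{lem:m}, the measure
$d\bigl[m(s(t,z),z)\bigr]$ is therefore at least $-|\Lambda'|\,dz$.
Since $q\ge0$, $m\ge0$ and $q(t,D)=0$,
\[
-\int_0^Dm\,q_z\,dz=(mq)\big|_{z=0+}+\int_{(0,D)}q\,dm
\ge-\int_0^D|\Lambda'|\,q\,dz .
\]
Consequently
\begin{equation}\label{eq:key}
\int_0^D\!\!\int_{-T}^T\Phi\,dy\,dz\ge
\int_0^D\!\!\int_{-T}^T\bigl(F-|\Lambda'|q\bigr)dt\,dz,
\end{equation}
where $F=m\,rr_z+m\eta\mu_z+\Phi\mu_t$.

\emph{Step 2: the linear terms.} For $\pm t>0$ we have
$\eta=\pm(b+\rho-\zeta)$. Substituting this and $r=b+\rho$, and using
$m=m_0-k_0\delta+\Psi$, we get
\begin{align*}
F&=b\beta(m_0-k_0\delta+\Psi)+m_0\bigl((b\rho)_z\pm b\mu_z\bigr)
+\Phi_0\mu_t+F_1,\\
F_1&=(m-m_0)\bigl(\beta\rho+b(\rho_z\pm\mu_z)\bigr)
+m\bigl(\rho\rho_z\pm(\rho-\zeta)\mu_z\bigr)+(\Phi-\Phi_0)\mu_t .
\end{align*}
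On each half of $[-T,T]$, the derivatives of $m_0$ and $\delta$ with
respect to $|t|$ are $-\beta k_0$ and
$(\pm y-b)_z=(\rho\pm\mu-\zeta)_z$. Also $m_0=\gamma$ at $t=0$, and
$m_0=0$ at $t=\pm T$. Hence
\[
-\int_{-T}^Tb\beta k_0\delta\,dt=-2b\gamma\,g_z(0,z)
-\int_{-T}^Tbm_0(\rho\pm\mu-\zeta)_z\,dt .
\]
Furthermore
$\beta m_0\rho+\Phi_0\mu_t=\beta m_0(B_\pm-b)+(\Phi_0\mu)_t$, and the
last term has integral zero over $[-T,T]$. It follows that
\[
\int_{-T}^T(F-F_1)\,dt=-2b\gamma\,g_z(0,z)
+\int_{-T}^T\bigl(\beta m_0B_\pm+bm_0\zeta_z+b\beta\Psi\bigr)dt .
\]
Integrate in $z$, and move the derivatives off $g$ and $\zeta$. There
are no boundary terms, because $b\gamma$ and $bm_0$ vanish at $z=0$,
while $g$ and $\zeta$ vanish at $z=D$. By \eqref{eq:Be},
\begin{align*}
\int_{-T}^T\beta m_0B_\pm\,dt&=(2b+e_++e_-)\Phi(\alpha)+O(X),\\
\int_{-T}^Tdy&=2b+e_++e_--\zeta(T,z)-\zeta(-T,z)+O(X).
\end{align*}
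Recall that $\Phi(\alpha)-\chi=E(\alpha)$ and
$q=b\zeta-\zeta^2/2+\rho\zeta$. Inequality \eqref{eq:key} now gives the
lemma, provided that
\begin{equation}\label{eq:rem}
\int_0^D\!\!\int_{-T}^T\bigl(|F_1|+|\rho|\zeta\bigr)dt\,dz
\le CA^{-1/3}\cD .
\end{equation}

\emph{Step 3: the remainder.} By \eqref{eq:Psi2}, \eqref{eq:Bd} and
$ms\le C$,
\[
|F_1|+|\rho|\zeta\le C|\rho||m-m_0|
+C(\eps+\eps_1)\bigl(b\sqrt\Psi+\eps+\zeta\bigr)+\frac{Cb\Psi}A .
\]
By the Cauchy--Schwarz inequality, \eqref{eq:zeta} and
Lemma~\ref{lem:ctrl}, the last two terms have integral at most
$CA^{-1/2}\cD$. The first term lacks the factor $b$, and we treat it
separately in the two cases.

In the flat case $b\ge c/A+z/2$, so $\int_0^Ddz/b\le C\log A$. Hence
\[
\iint|\rho||m-m_0|\,dt\,dz\le C\eps_*\sqrt{\cB\log A}\le CA^{-1/3}\cD .
\]

In the sharp case $z/2\le b\le2z$. Put
$\eps_2=|\nu_++\nu_-|+A|\tau_++\tau_-|$. By \eqref{eq:B},
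$2r=(G_++G_-)(1+O(\eps/A))$, and $G_++G_-=2b+O(\eps_2)$. Therefore
\[
|\rho|\le C\eps_2+Cb\eps\le C\eps_2(0)+C\eps_*\sqrt z .
\]
The term $\eps_*\sqrt z$ contributes at most
$C\eps_*\sqrt\cB\le CA^{-1/2}\cD$. For the other term, $b(0)=0$ and
\eqref{eq:lines} at $z_*$ give $\eps_2(0)\le C|K_{z_*}|/A$. We have
$|K_0|\le A\cT$ by Proposition~\ref{prop:ext}(ii), and
$w\le3+CE(w)\mathbf 1_{\{w>\beta\}}$. So
\[
|K_{z_*}|=|K_0|+\int_0^{z_*}\!\!\int_{\partial K_z}w\,d\sigma\,dz
\le A\cT+CAz_*+C\cW .
\]
Thus $\eps_2(0)\le C\cD$. Since also
$\eps_2(0)\le\eps_*\le C(\cD/A)^{1/2}$, we get
\[
\eps_2(0)\le CA^{-1/3}\cD^{2/3}.
\]
On the other hand, $m$ is bounded, so by \eqref{eq:Psi2}, for every
$z_0>0$,
\[
\iint|m-m_0|\,dt\,dz\le Cz_0+C\sqrt{\cB/z_0}.
\]
The infimum of the right side is at most $C\cD^{1/3}$. Multiplying the
two bounds completes the proof of \eqref{eq:rem}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

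\section{Solution of the problem}\label{sec:sol}

\begin{proposition}\label{prop:stab}
If $u\in\cP$ satisfies \eqref{eq:near}, then
$R[u]-R[\hat u]\ge c\kappa\cD$.
\end{proposition}

\begin{proof}
Insert Lemma~\ref{lem:AP}, inequality \eqref{eq:EJ} and
Lemma~\ref{lem:end} in \eqref{eq:id}. The terms in $bE(\alpha)$ cancel,
and so do those in $\zeta^2$. The coefficient of $g(0,z)$ is
$2b|\Lambda'|-2\ell+2(b\gamma)'$, which vanishes by
Proposition~\ref{prop:ext}(iii). The coefficient of $e_\pm$ is
$a|\Lambda'|-\ell+E(\alpha)$, which vanishes by \eqref{eq:aL}. What
remains is
\begin{multline*}
\frac{R[u]-R[\hat u]}\kappa\ge\cT+\cW+\cB-CA^{-1/3}\cD\\
+\int_0^D\Bigl[\sum\int_{-T}^T\omega\zeta\,dt
+\Bigl(\chi-0.52A|\Lambda'|-\frac{2\ell}T\Bigr)\bar\zeta\Bigr]dz .
\end{multline*}
Write $\omega=c_1\omega+(1-c_1)\omega$, with an absolute $c_1\in(0,1)$
so small that $c_1\int_0^T\omega\,dt\le k_*/40$. In the second part,
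bound $\zeta$ from below by the first inequality of \eqref{eq:zeta}. By
Lemma~\ref{lem:om}, the expression in square brackets is then at least
$c_1\sum\int\omega\zeta\,dt\ge cZ$. So the right side is at least
$(c-CA^{-1/3})\cD$, and the proposition follows for $A_0$ large.
\end{proof}

\begin{theorem}\label{th:main}
There is an absolute constant $A_0$ with the following property. Let
$A\ge A_0$, and let $0<H\le1$ or $H\ge1+A_0/A$. Then problem
\eqref{eq:P} has exactly one solution. Its sections are the rectangles
\[
K_z=[-a(z),a(z)]\times[-b(z),b(z)],\qquad 0\le z\le D,
\]
where $(a,b)$ is the strictly concave solution of
\eqref{eq:EL}--\eqref{eq:BC} given by Proposition~\ref{prop:ext}.
Moreover:
\begin{itemize}
\item if $H\le1$, the top is a rectangle of positive area, and the four
lateral faces leave it with slope one;
\item if $H\ge1+A_0/A$, the top is a segment of length at least $2A-2$.
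\end{itemize}
\end{theorem}

\begin{proof}
Let $u$ be a solution, which exists by Theorem~\ref{th:BFK}. It is not
constant, and $\sup u=H$, since otherwise a multiple of $u$ would do
better. Choose a dense sequence of interior points at which $u$ is
differentiable and $|\nabla u|\notin(0,1)$. Let $u_n$ be the minimum of
$H$ and of the tangent planes at the first $n$ points. Then
$u_n\in\cP$, and $u_n$ decreases to $u$ in the interior of $\Omega$. By
concavity the gradients converge almost everywhere, so
$R[u_n]\to R[u]\le R[\hat u]$.

By Proposition~\ref{prop:stab}, the defects of the $u_n$ tend to zero.
By Lemma~\ref{lem:ctrl}, the corresponding functions $\eps$ tend to
zero uniformly, and the functions $\Delta$ tend to zero in $L^2$. Hence,
for almost every $z$, the intersection of the sections of the $u_n$ is
a convex set contained in $\{|y|\le b\}$, with support function
$a+b|t|$ in the directions $(\pm1,t)$, $|t|\le1000$. Such a set lies in
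$[-a,a]\times[-b,b]$ and contains its four corners, so it is this
rectangle. Thus $u=\hat u$.

The argument applies to any pair $(a,b)$ as in
Proposition~\ref{prop:ext}, so that pair is unique. The description of
the top is contained in \eqref{eq:BC} and Proposition~\ref{prop:ext}.
\end{proof}

\begin{remark}
In the sharp case the gain due to the ends has a simple form. Insert
$\alpha=\alpha_\kappa+O(1/A)$, $\beta=1+O(1/A)$ and $\int_0^1\beta=1$
in $R[\hat u]=4\kappa\int_0^1(bL(\alpha)+aL(\beta))\,dz$. With
$p=H/\alpha_\kappa$ we obtain
\begin{gather*}
\min R=\frac{4A}{1+H^2}-\frac{4Hp}{(1+p^2)^2}
+O\Bigl(\frac1{AH^2}\Bigr),\\
p^4-(3H^2+1)p^2-H^2=0 .
\end{gather*}
The first term is the resistance of a wedge of span $2A$ built on the
optimal triangle of \cite{BK,ST}. The number $p$ is the limiting slope
of the end faces as $A\to\infty$, and $p/H\to\sqrt3$ as $H\to\infty$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

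\section{Conclusion}

Over the rectangle $[-A,A]\times[-1,1]$ with $A\ge A_0$, Newton's
problem among all convex bodies has a unique solution for every height
outside $(1,1+A_0/A)$. The solution is the intersection of two
cylinders over plane profiles, and the profiles are coupled by
\eqref{eq:EL}. The two convex solutions of the two-dimensional problem
both persist: the trapezium becomes a body with a flat top, and the
triangle with $H>1$ becomes a body with a sharp edge. Their straight
sides, however, become strictly curved. At $H=1$, where the plane
solution is already a triangle, the finite wing still has a flat top.

We have not computed $A_0$, and the proof gives a very large value. It
says nothing about rectangles close to a square. It also leaves open
the heights $1<H<1+A_0/A$, where the flat top disappears and neither
argument in Step~3 of Lemma~\ref{lem:end} is available throughout.

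%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
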